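# Backtracking with slack globalizes Newton's method for regular monotone problems with subanalytic kinks

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the plain nonsmooth Newton method for equations in $\mathbb R^n$ composed of $C^1$ maps and a locally Lipschitz subanalytic map of $m$ variables. Each iteration solves one linear system and backtracks on the residual norm. The Armijo test is relaxed by a slack such as $\delta_k=(k+1)^{-2}$. We assume a bounded level set on which the generalized Jacobians, and the convex combinations of their inverses, are nonsingular. Then the method converges from every starting point, and it does so superlinearly. With a sufficiently small constant slack $\delta$, only $O(\log^m(1/\delta))$ steps are damped. The assumptions hold for normal maps of strongly monotone $C^1$ variational inequalities on closed convex semialgebraic sets. For Kojima's function of a possibly nonconvex $C^2$ nonlinear or semidefinite program, the method cannot converge to a non-solution with nonsingular generalized Jacobian. Without slack it can, for each prescribed length of nonmonotone memory, which disproves a conjecture of Bütikofer.

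**Keywords** Nonsmooth Newton method · Nonmonotone search · Global convergence · Kojima function · Lipschitz stratification

## 1 Introduction

The simplest globalization of Newton's method for $h(x)=0$ shortens the Newton step until $\|h\|$ decreases. For nonsmooth $h$ this can fail even when all linearizations are regular. The linear model does not see a nearby kink, the steps become summable, and the iterates converge to a point that is not a zero.

Bütikofer (2008) globalized Kummer's abstract Newton method by a nonmonotone path search. His convergence theorem excludes this failure by a technical assumption on the generated sequence, his condition (8). He announced that the condition is unnecessary for complementarity problems if the paths have bounded Lipschitz constants, and conjectured that it can be omitted for generalized Kojima functions with $C^1$ data. He also regarded nonmonotonicity as a numerical aid that yields no stronger theorem.

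We show that a suitable nonmonotonicity is enough to remove the technical condition. We add a slack $\delta_k>0$ to his descent test, in the manner of Li and Fukushima (2000), and use ordinary Newton directions. Our results concern equations with subanalytic kinks, under a pointwise regularity condition (CH) defined below.

- With a summable slack that decays slowly enough, for instance polynomially, the iterates cannot converge to a non-solution at which (CH) holds (Theorem 1).
- If (CH) holds on a bounded level set, the method converges globally and superlinearly. For a small constant slack $\delta$, the number of damped steps is polylogarithmic in $1/\delta$ (Theorem 2).
- For monotone problems, and for Kojima's function of nonconvex nonlinear and semidefinite programs, (CH) reduces to nonsingularity of the generalized Jacobian (Sect. 3).
- Without slack, both the announced statement and the conjecture are false (Proposition 3).

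A summable slack gives only a summable lower bound on the step sizes, so the usual convergence argument does not apply. We count steps instead. Near each stratum of kinks, either all Newton directions almost agree, or they all cross the stratum in a common direction. Consequently the kinks can shorten only polylogarithmically many steps to lengths above $\delta$.

Sect. 1.1 fixes the setting and Sect. 2.1 states the algorithm. The counting argument is in Sect. 2.2, and the convergence theorems follow in Sects. 2.3 and 2.4. Sect. 3 contains the applications and the counterexample. Sect. 4 compares the results with earlier work.

### 1.1 Newton's method

We consider

$$h(x)=\Phi\big(x,P(g(x))\big),\tag{1}$$

where $\Phi:\mathbb R^n\times\mathbb R^{m'}\to\mathbb R^n$ and $g:\mathbb R^n\to\mathbb R^m$ are $C^1$, $m\ge1$, and $P:\mathbb R^m\to\mathbb R^{m'}$ is locally Lipschitz with subanalytic graph. Every locally Lipschitz semialgebraic $P$ qualifies, for example the projection onto a polyhedron or onto the semidefinite cone. The maps $\Phi$ and $g$ need not be subanalytic.

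The norm on $\mathbb R^n$ is arbitrary. The spaces $\mathbb R^m$ and $\mathbb R^{m'}$ are Euclidean, and $\mathbb B(p,r)$ is a closed ball. With $\partial P$ the generalized Jacobian of Clarke (1983), put

$$A(x,V)=D_1\Phi+D_2\Phi\,V\,Dg(x),\qquad \mathcal A(x)=\{A(x,V)\mid V\in\partial P(g(x))\},$$

where the derivatives of $\Phi$ are taken at $(x,P(g(x)))$. In Kummer's notation, $Gh(x,u)=\mathcal A(x)u$. By the chain rule, the derivative of $s\mapsto h(x+sd)$ lies in $\mathcal A(x+sd)d$ for almost every $s$. Hence

$$\|h(x+td)-(1-t)h(x)\|\le t\max\{\|h(x)+Ad\|\mid A\in\mathcal A(x+sd),\ 0\le s\le t\}.\tag{2}$$

**Definition 1** (Hull condition) Condition **(CH)** holds at $x$ if every $A\in\mathcal A(x)$ is nonsingular and every matrix in $\operatorname{conv}\{A^{-1}\mid A\in\mathcal A(x)\}$ is nonsingular.

The following local result is standard.

**Proposition 1** (Local convergence) *Let $h(x^*)=0$, let all matrices in $\mathcal A(x^*)$ be nonsingular, and let $\gamma\in(0,1)$. For all $x$ in some ball around $x^*$ and all $A\in\mathcal A(x)$, the direction $d=-A^{-1}h(x)$ exists and satisfies*

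$$\|x+d-x^*\|\le\tfrac12\|x-x^*\|,\qquad \|h(x+d)\|\le(1-\gamma)\|h(x)\|.$$

*Moreover $\|x+d-x^*\|=o(\|x-x^*\|)$.*

*Proof* The map $P$ is semismooth (Bolte et al. 2009). Thus $h(x)=A(x-x^*)+o(\|x-x^*\|)$, uniformly in $A\in\mathcal A(x)$. By upper semicontinuity, the inverses are bounded near $x^*$. These are the conditions (CA) and (CI) of Klatte and Kummer (2002). They give $\|x+d-x^*\|=o(\|x-x^*\|)$ and $\|h(x)\|\ge c\|x-x^*\|$ for some $c>0$. Lipschitz continuity of $h$ completes the proof. □

## 2 A nonmonotone search with slack

### 2.1 The algorithm

Let $x_0\in\mathbb R^n$, $\gamma,\sigma\in(0,1)$, a memory $M\in\mathbb N_0$ and slacks $\delta_k\in(0,1]$ be given. Write

$$\Theta_k=\|h(x_k)\|,\qquad R_k=\max_{0\le j\le\min\{k,M\}}\Theta_{k-j}.$$

**Step 1** Set $k=0$.

**Step 2** If $h(x_k)=0$, stop. Otherwise choose any $A_k\in\mathcal A(x_k)$ and solve $A_kd_k=-h(x_k)$.

**Step 3** Let $t_k$ be the largest $t\in\{1,\sigma,\sigma^2,\dots\}$ with

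$$\|h(x_k+td_k)\|\le(1-\gamma t+\delta_k)R_k.\tag{3}$$

**Step 4** Set $x_{k+1}=x_k+t_kd_k$, increase $k$ and return to Step 2.

Since $\delta_k>0$, Step 3 terminates even if $d_k$ is not a descent direction. For $\delta_k=0$, (3) is the test of Grippo et al. (1986) in the form used by Bütikofer (2008).

We say that the slacks satisfy **(SL)** if they are nonincreasing and

$$\sum_k\delta_k<\infty,\qquad \liminf_{k\to\infty}k^{-1/m}\log(1/\delta_k)=0.$$

The choice $\delta_k=(k+1)^{-p}$ with any $p>1$ satisfies (SL) for every $m$. We abbreviate $\ell(\delta)=1+\log(1/\delta)$.

### 2.2 Auxiliary results

We use two results of subanalytic geometry.

**(F1)** (Lipschitz stratifications; Parusiński 1988, 1994, following Mostowski 1985) A compact subanalytic set $\Gamma$ of dimension $m$ has a filtration by compact subanalytic sets

$$\emptyset=\Gamma^{-1}\subset\Gamma^0\subset\dots\subset\Gamma^m=\Gamma$$

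whose strata $\Gamma^j\setminus\Gamma^{j-1}$ are empty or smooth manifolds of dimension $j$, and a constant $C$ with the following property. Let $W$ be compact with $\Gamma^{j-1}\subset W\subset\Gamma^j$. Then every vector field on $W$ that is tangent to the strata, $1$-Lipschitz and bounded by $1$ extends to a $C$-Lipschitz field on $\Gamma$ tangent to the strata.

**(F2)** (Kurdyka 1992) A bounded subanalytic set is a finite union of sets $Z$ such that, for some constant $C$, any two points $z,z'\in Z$ are joined in $Z$ by an arc of length at most $C\|z-z'\|$.

**Lemma 1** (Flatness of the kinks) *Let $\bar u\in\mathbb R^m$. There are compact sets*

$$\emptyset=X^{-1}\subset X^0\subset\dots\subset X^m=\mathbb B(\bar u,3),$$

*finite families $\mathcal Z^j$ of sets with union $X^j\setminus X^{j-1}$, and $c_0\ge2$ with the following property. Put $\rho_j(u)=\min\{1,\operatorname{dist}(u,X^{j-1})\}$. For every $p\in X^j\setminus X^{j-1}$ with $\|p-\bar u\|\le2$ there is a $j$-dimensional subspace $T_p$ such that, whenever $r>0$ and $\kappa:=c_0r/\rho_j(p)\le1$:*

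(a) *$\|(V-V')w\|\le\kappa\|w\|$ for all $w\in T_p$ and $V,V'\in\partial P(\mathbb B(p,r))$;*

(b) *$|\langle\nu,q-q'\rangle|\le\kappa\|q-q'\|$ for all unit vectors $\nu\perp T_p$, all $Z\in\mathcal Z^j$ and all $q,q'\in Z\cap\mathbb B(p,r)$.*

*Proof* Apply (F1) to the graph $\Gamma$ of $P$ over $\mathbb B(\bar u,3)$. The projection $\pi$ of $\Gamma$ onto this ball is bi-Lipschitz. Put $X^j=\pi(\Gamma^j)$ and $\hat p=(p,P(p))$. Let $\hat T_p$ be the tangent space of the stratum through $\hat p$, and $T_p=\pi(\hat T_p)$. Tangent vectors are limits of secants, so $\|\hat w\|\le C\|\pi\hat w\|$ on $\hat T_p$. In particular $\dim T_p=j$. Here and below $C$ may change from line to line.

Let $\hat w\in\hat T_p$ be a unit vector. The field that vanishes on $\Gamma^{j-1}$ and equals $\rho_j(p)\hat w$ at $\hat p$ is $1$-Lipschitz and bounded by $1$. Extending it by (F1) and dividing by $\rho_j(p)$ gives

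$$\operatorname{dist}(\hat w,\hat T_q)\le C\|p-q\|/\rho_j(p)\qquad\text{for all }p\in X^j\setminus X^{j-1},\ q\in X^m.\tag{4}$$

(a) The set $X^{m-1}$ has measure zero. At $q\in X^m\setminus X^{m-1}$ the map $P$ is smooth and $\hat T_q$ is the graph of $DP(q)$. For $(w,\omega)\in\hat T_p$, (4) therefore yields

$$\|DP(q)w-\omega\|\le C\|w\|\,\|p-q\|/\rho_j(p).$$

Null sets may be ignored in the definition of $\partial P$ (Warga 1981). Taking limits and convex combinations gives $\|Vw-\omega\|\le C\|w\|r/\rho_j(p)$ for all $V\in\partial P(\mathbb B(p,r))$. This proves (a) for large $c_0$.

(b) Apply (F2) to $\Gamma^j\setminus\Gamma^{j-1}$ and let $\mathcal Z^j$ consist of the projected pieces. Join $\hat q$ and $\hat q'$ within the stratum by an arc of length at most $C\|q-q'\|$. The arc stays within distance $Cr$ of $\hat p$. If $c_0$ is large, then $\rho_j\ge\rho_j(p)/2$ along its projection. By (4), with the two points interchanged, its unit tangents are within $Cr/\rho_j(p)$ of $\hat T_p$. Since $(\nu,0)\perp\hat T_p$, integration along the arc proves (b). □

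Now fix a point $\bar x$ at which (CH) holds and $h(\bar x)\ne0$. Put

$$\bar u=g(\bar x),\qquad G=Dg(\bar x),\qquad b=-h(\bar x),\qquad \bar A(V)=A(\bar x,V).$$

By compactness, $\partial P(\bar u)$ has a compact neighborhood $\mathcal V$ such that the matrices $\bar A(V)$, $V\in\mathcal V$, and all convex combinations of their inverses are nonsingular, with uniformly bounded inverses. Let $d(V)=\bar A(V)^{-1}b$.

**Lemma 2** (Agreement or crossing) *There is $\varepsilon\in(0,1]$ with the following property. Let $T\subset\mathbb R^m$ be a subspace and $\emptyset\ne\mathcal W\subset\mathcal V$. Suppose that $\|(V-V')w\|\le\varepsilon\|w\|$ for all $w\in T$ and $V,V'\in\mathcal W$. Then at least one of the following holds:*

(i) *$\|\bar A(V')d(V)-b\|\le\frac12(1-\gamma)\|b\|$ for all $V,V'\in\mathcal W$;*

(ii) *there is a unit vector $\nu\perp T$ with $\langle\nu,Gd(V)\rangle\ge\varepsilon$ for all $V\in\mathcal W$.*

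*Proof* Project $\operatorname{conv}\{Gd(V)\mid V\in\mathcal W\}$ onto $T^\perp$, and let $a$ be the point of least norm in the closure of the image. If $\|a\|\ge\varepsilon$, then (ii) holds with $\nu=a/\|a\|$.

Otherwise some convex combination $\bar d=\sum_i\lambda_id(V_i)$, $V_i\in\mathcal W$, satisfies $\operatorname{dist}(G\bar d,T)<\varepsilon$. Then $(V-V')G\bar d=O(\varepsilon)$ for all $V,V'\in\mathcal W$. The constants in $O(\cdot)$ do not depend on $T$ or $\mathcal W$. With $v=\bar A(V_1)\bar d$ we obtain

$$\bar A(V)\bar d=v+O(\varepsilon)\qquad\text{for all }V\in\mathcal W.\tag{5}$$

Put $B=\sum_i\lambda_i\bar A(V_i)^{-1}$. Multiplying (5) for $V=V_i$ by $\lambda_i\bar A(V_i)^{-1}$ and summing gives $\bar d=Bv+O(\varepsilon)$. But $\bar d=Bb$ by definition, and $B^{-1}$ is uniformly bounded. Hence $v=b+O(\varepsilon)$.

Now (5) gives $d(V)=\bar d+O(\varepsilon)$ for every $V\in\mathcal W$, and therefore $\bar A(V')d(V)=b+O(\varepsilon)$. For small $\varepsilon$ this is (i). □

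**Definition 2** (Runs and blocked steps) A *run* is a finite sequence of consecutive steps $x_{k+1}=x_k+t_kd_k$ with arbitrary $t_k>0$ and

$$A(x_k,V_k)d_k=-h(x_k),\qquad V_k\in\partial P(g(x_k)).$$

Its *duration* is the sum of the $t_k$. The *trial segment* of step $k$ is $\{x_k+sd_k\mid0\le s\le t_k/\sigma\}$. The step is *blocked* if

$$\|h(x_k)+Ad_k\|>(1-\gamma)\|h(x_k)\|$$

for some $x$ on its trial segment and some $A\in\mathcal A(x)$.

The next proposition is the main step. It involves no descent condition.

**Proposition 2** (Number of blocked steps) *Let (CH) hold at $\bar x$ and let $h(\bar x)\ne0$. There are a neighborhood $U$ of $\bar x$ and constants $\tau_0\in(0,1)$ and $C$ such that, for every $\delta\in(0,1]$, a run of duration at most $\tau_0$ starting in $U$ contains at most $C\ell(\delta)^m$ blocked steps with $t_k\ge\delta$.*

*Proof* *Localization.* Take $\varepsilon$ from Lemma 2. Choose a ball $U'$ around $\bar x$ so small that the following holds for all $x,x'\in U'$ and $V,V'\in\mathcal V$. We have $g(x)\in\mathbb B(\bar u,1)$, $\partial P(g(x))\subset\mathcal V$ and $\|h(x)\|\ge\frac34\|b\|$. The directions $d=-A(x,V)^{-1}h(x)$ exist, are uniformly bounded and satisfy

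$$\|Dg(x')d-Gd(V)\|\le\varepsilon/2,\tag{6}$$

$$\|h(x)+A(x',V')d\|\le\|\bar A(V')d(V)-b\|+\tfrac14(1-\gamma)\|b\|.\tag{7}$$

Choose $E\ge1$ with $\|Dg(x')d\|\le\sigma E$ for all these data.

Call a run *admissible* if all its trial segments lie in $U'$. Subruns of admissible runs are admissible. Let $U$ be the concentric ball of half the radius. There is $\tau_1\in(0,1)$ such that every run of duration at most $\tau_1$ starting in $U$ is admissible.

Parametrize the polygon of an admissible run of duration $\tau$ by $x(s)$, $0\le s\le\tau$, with velocity $d_k$ during step $k$. Put $u(s)=g(x(s))$. Then $u$ is $E$-Lipschitz, and $g$ maps all trial segments into $\mathbb B(u(0),E\tau)$.

*The induction.* With the objects of Lemma 1, define

$$\varepsilon'=\frac{\varepsilon}{4E},\qquad \Lambda_{m+1}=1,\qquad \Lambda_j=\frac{6c_0(\Lambda_{j+1}+E)}{\varepsilon'}.$$

We prove the following for $j=m,m-1,\dots,0$, with constants $C_j$ independent of the run and of $\delta$.

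$(\mathrm C_j)$ *An admissible run with $\Lambda_j\tau\le\rho_j(u(0))$ has at most $C_j\ell(\delta)^{m-j}$ blocked steps with $t_k\ge\delta$.*

Since $\rho_0\equiv1$, the proposition follows from $(\mathrm C_0)$ with $\tau_0=\min\{\tau_1,1/\Lambda_0\}$.

Consider a run as in $(\mathrm C_j)$. If $j<m$ and $\rho_{j+1}(u(0))\ge\Lambda_{j+1}\tau$, apply $(\mathrm C_{j+1})$. Otherwise, because $\Lambda_{j+1}\tau\le1$, there is $p\in X^j$ with $\|p-u(0)\|<\Lambda_{j+1}\tau$. For $j=m$ take $p=u(0)$. Then $\|p-\bar u\|\le2$ and $\rho_j(p)\ge\Lambda_j\tau/2$, so $p\notin X^{j-1}$.

Put $r=3(\Lambda_{j+1}+E)\tau$. The choice of $\Lambda_j$ gives

$$c_0r/\rho_j(p)\le\varepsilon',$$

and $g$ maps all trial segments into $\mathbb B(p,r/3)$. Let $\mathcal W$ be the union of the sets $\partial P(g(x))$ over all $x$ on these segments. By Lemma 1(a), Lemma 2 applies to $\mathcal W$ and $T_p$.

In case (i) of Lemma 2, (7) shows that no step is blocked. For $j=m$ case (ii) is impossible, which proves $(\mathrm C_m)$. It remains to treat case (ii) for $j<m$.

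*Each piece of the stratum is passed only once.* By (6),

$$\langle\nu,u(s')-u(s)\rangle\ge\tfrac\varepsilon2(s'-s)\qquad\text{for }0\le s\le s'\le\tau.\tag{8}$$

For each $Z\in\mathcal Z^j$ that meets $\mathbb B(p,r)$, put $\varphi_Z(s)=\operatorname{dist}(u(s),Z\cap\mathbb B(p,r))$, and let $s_Z$ minimize $\varphi_Z$ on $[0,\tau]$. Apply Lemma 1(b) to points of $Z\cap\mathbb B(p,r)$ that almost realize $\varphi_Z(s)$ and $\varphi_Z(s_Z)$. With (8) and $\varphi_Z(s_Z)\le\varphi_Z(s)$ we get

$$\tfrac\varepsilon2|s-s_Z|\le2\varphi_Z(s)+\varepsilon'\big(2\varphi_Z(s)+E|s-s_Z|\big).$$

Hence $\varphi_Z(s)\ge\frac\varepsilon{16}|s-s_Z|$.

A point of $X^j$ nearest to $u(s)$ lies in $\mathbb B(p,r)$, and this ball does not meet $X^{j-1}$. Writing $\mathcal S$ for the set of the times $s_Z$, we conclude that

$$\rho_{j+1}(u(s))\ge\tfrac\varepsilon{16}\operatorname{dist}(s,\mathcal S)\qquad\text{for }0\le s\le\tau.\tag{9}$$

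The size of $\mathcal S$ is at most that of $\mathcal Z^j$.

*Counting.* Let $\alpha=\varepsilon/(16\Lambda_{j+1})$. Cut $[0,\tau]$ at all points

$$s_Z\quad\text{and}\quad s_Z\pm\delta(1+\alpha)^i,\qquad i=0,1,2,\dots$$

Since $\tau\le1$, there are $O(\ell(\delta))$ cut points. Thus only $O(\ell(\delta))$ steps have a cut point in the interior of their time interval. Every other step lies in one of the resulting closed intervals $J$.

By construction, each $J$ satisfies $|J|\le\delta$ or $|J|\le\alpha\operatorname{dist}(J,\mathcal S)$. In the first case $J$ contains at most one step with $t_k\ge\delta$. In the second case (9) gives $\rho_{j+1}(u(s))\ge\Lambda_{j+1}|J|$ on $J$, so $(\mathrm C_{j+1})$ applies to the subrun contained in $J$. The total count is therefore at most

$$O(\ell(\delta))\,\big(2+C_{j+1}\ell(\delta)^{m-j-1}\big).$$

This proves $(\mathrm C_j)$. □

We now return to the step sizes chosen by the algorithm.

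**Lemma 3** (Step sizes) *Consider the first $N$ iterations of the algorithm. Suppose that their iterates and directions are bounded by $D$, that $R_k\ge\eta>0$ for $k\le N$, and that $\sum_{k<N}\delta_k\le\Delta$. Then there are $c\in(0,1]$ and $S$, depending only on $h,D,\eta,\Delta,\gamma,\sigma,M$, such that:*

(a) *$t_k\ge c\delta_k$ for $k<N$, and every step with $t_k<1$ is blocked;*

(b) *$\sum_{k<N}t_k\le S$ and $\sum_{k\le N-M}(R_k-\Theta_k)\le S$.*

*Proof* (a) Let $t_k<1$. Then $t=t_k/\sigma$ was rejected, so

$$\Theta_k+Ct\ge\|h(x_k+td_k)\|>(1-\gamma t+\delta_k)R_k.$$

Since $R_k\ge\max\{\Theta_k,\eta\}$, this gives $t_k\ge c\delta_k$. It also gives $\|h(x_k+td_k)\|>(1-\gamma t)\Theta_k$, so the step is blocked by (2).

(b) Put $e_k=\delta_k+|R_{k+1}-R_k|$ and $q_k=R_k-\Theta_k$. The $R_k$ are bounded and $R_{k+1}\le(1+\delta_k)R_k$. Hence $\sum_{k<N}e_k\le C$. The test (3) gives

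$$\gamma t_kR_k\le\delta_kR_k+R_k-R_{k+1}+q_{k+1},$$

so $t_k\le C(e_k+q_{k+1})$. Since $|\Theta_{k+1}-\Theta_k|\le Ct_k$, we also have $q_k\le C(e_k+q_{k+1})$.

For $k\le N-M$ choose $i\in[k,k+M]$ with $\Theta_i=R_{k+M}$. Then $q_i\le\sum_{i\le j<k+M}e_j$. Applying the recursion for $q_k$ at most $M$ times gives

$$q_k\le C\sum_{k\le j<k+M}e_j.$$

Summation proves both bounds, because the last $M$ steps contribute at most $M$ to $\sum t_k$. □

### 2.3 Global convergence

The first theorem requires regularity only at the limit. Its boundedness assumption on the directions corresponds to the bounded Lipschitz constants of the paths in Bütikofer's statement.

**Theorem 1** (Limit points) *Let $h$ have the form* (1) *and let the slacks satisfy (SL). Suppose that the algorithm generates infinite bounded sequences $\{x_k\}$ and $\{d_k\}$. Then either $h(x_k)\to0$, or $\{x_k\}$ converges to a point at which (CH) fails.*

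*Proof* Since $R_{k+1}\le(1+\delta_k)R_k$ and $\sum\delta_k<\infty$, the sequence $R_k$ converges. If its limit is zero, we are done. Otherwise Lemma 3 applies with constants independent of $N$. It gives $\sum t_k<\infty$ and $R_k-\Theta_k\to0$. Thus $x_k\to\bar x$ with $h(\bar x)\ne0$.

Suppose that (CH) holds at $\bar x$, and take $U$ and $\tau_0$ from Proposition 2. Choose $k_0$ with $x_{k_0}\in U$ and $\sum_{k\ge k_0}t_k\le\tau_0$. For $k_0\le k<N$, step $k$ is blocked and $t_k\ge c\delta_N$. Hence

$$N-k_0\le C\ell(c\delta_N)^m\qquad\text{for all }N>k_0.$$

By (SL), the right-hand side is $o(N)$ along a subsequence. This is a contradiction. □

If $x_k\to\bar x$ and (CH) holds at $\bar x$, then the directions are automatically bounded, and so $h(\bar x)=0$.

### 2.4 Superlinear convergence and the number of damped steps

**Theorem 2** (Convergence from every starting point) *Let $h$ have the form* (1) *and let $\bar\Theta,\Delta>0$. Suppose that*

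$$\mathcal L=\{x\mid\|h(x)\|\le e^\Delta\bar\Theta\}$$

*is bounded and that (CH) holds on $\mathcal L$. The following statements hold for every $x_0$ with $\|h(x_0)\|\le\bar\Theta$ and every choice of the matrices $A_k$.*

(i) *If the slacks satisfy (SL) and $\sum\delta_k\le\Delta$, the algorithm is well defined, and it either stops at a zero of $h$ or converges superlinearly to one. All steps are full from an index that does not depend on $x_0$ or on the $A_k$.*

(ii) *There are $\bar\delta,C>0$, independent of $x_0$ and the $A_k$, such that the same holds for every constant slack $\delta\in(0,\bar\delta]$. In this case $t_k=1$ for all $k\ge C\ell(\delta)^m$.*

*Proof* Take a ball from Proposition 1 around each zero in $\mathcal L$. By compactness there is $\eta>0$ such that every $x\in\mathcal L$ with $\|h(x)\|<\eta$ lies in one of these balls. From such a point on, the full step passes (3), and convergence is superlinear.

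Let $\delta\in(0,1]$ and suppose that

$$\sum_{k<N}\delta_k\le\Delta,\qquad \delta_k\ge\delta\ \ (k<N),\qquad \Theta_k\ge\eta\ \ (k\le N).$$

We claim that

$$N\le C'\ell(\delta)^m,\tag{10}$$

with $C'$ independent of $x_0$, the $A_k$ and the slacks.

Since $R_{k+1}\le(1+\delta_k)R_k$, the iterates $x_0,\dots,x_N$ lie in $\mathcal L$. There the Newton systems are solvable, with uniformly bounded solutions. Lemma 3 gives $\sum_{k<N}t_k\le S$.

Cover the compact set $\mathcal L\cap\{\|h\|\ge\eta\}$ by finitely many neighborhoods from Proposition 2, and let $\tau_0$ be the least of the corresponding durations. At most $2S/\tau_0$ steps have $t_k>\tau_0/2$. The remaining steps can be divided into at most $4S/\tau_0+1$ runs of duration at most $\tau_0$. By Lemma 3(a), each of these steps is blocked and has $t_k\ge c\delta$. Proposition 2 now gives (10).

In case (i), (SL) provides an $N$ that violates (10) for $\delta=\delta_N$. Hence $\Theta_k<\eta$ for some $k\le N$.

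In case (ii), take $N=\lfloor C'\ell(\delta)^m\rfloor+1$. For small $\delta$ we have $N\delta\le\Delta$, and again $\Theta_k<\eta$ for some $k\le N$. □

*Remark 1* (Capped backtracking) Implementations often use no slack but accept the step after $I$ reductions in any case. On $\mathcal L$, such a forced step satisfies (3) with a slack of order $\sigma^I$. Every shortened step is still blocked, and $t_k\ge\sigma^I$. The proof of (ii) uses nothing else about the step sizes. Under the assumptions of Theorem 2, this variant therefore converges for all sufficiently large $I$, after $O(I^m)$ damped steps.

## 3 Application to variational inequalities and Kojima functions

We verify (CH) with the following criterion. Inner products are Euclidean.

**Lemma 4** (Criterion for the hull condition) *Let $A_W=A_0+HWG$, where $W$ ranges over a set of square matrices with $\langle Ww,w-Ww\rangle\ge0$ for all $w$. Suppose that all $A_W$ are nonsingular and that*

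$$A_0d+H\xi=0\quad\Longrightarrow\quad\langle\xi,Gd-\xi\rangle\le0.\tag{11}$$

*Then every convex combination of the inverses $A_W^{-1}$ is nonsingular.*

*Proof* Suppose that $A_{W_i}d_i=b$ and $\sum\lambda_id_i=0$ for convex weights $\lambda_i$. Put $\xi_i=W_iGd_i$ and $\bar\xi=\sum\lambda_i\xi_i$. Averaging gives $H\bar\xi=b$. Thus (11) applies to each pair $(d_i,\xi_i-\bar\xi)$, and

$$0\ge\sum_i\lambda_i\langle\xi_i-\bar\xi,Gd_i-\xi_i+\bar\xi\rangle=\sum_i\lambda_i\langle\xi_i,Gd_i-\xi_i\rangle+\|\bar\xi\|^2\ge\|\bar\xi\|^2.$$

Hence $\bar\xi=0$ and $b=0$. □

The condition on $W$ is equivalent to $\|2W-I\|\le1$. It therefore holds for all Clarke Jacobians of a firmly nonexpansive map, in particular of a projection onto a closed convex set or a resolvent.

Consider the inclusion

$$0\in f(x)+Q(x),\tag{12}$$

where $f:\mathbb R^n\to\mathbb R^n$ is $C^1$ and $Q$ is maximal monotone with semialgebraic graph. The resolvent $P=(I+Q)^{-1}$ is semialgebraic. Taking $Q$ to be a normal cone gives variational inequalities on arbitrary nonempty closed convex semialgebraic sets, including second-order cone and semidefinite complementarity problems.

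**Corollary 1** (Strongly monotone problems) *The assumptions of Theorem 2 hold for all $\bar\Theta$ and $\Delta$ in each of the following cases:*

(a) *$h$ is locally Lipschitz, subanalytic and strongly monotone;*

(b) *$h(y)=f(P(y))+y-P(y)$ is the normal map of* (12), *and $f$ is strongly monotone;*

(c) *$h(x)=x-P(x-f(x))$ is the natural residual of* (12), *and $f$ is strongly monotone and Lipschitz.*

*In particular, with $\delta_k=(k+1)^{-2}$ the algorithm reaches the unique zero, or converges to it superlinearly, from every starting point.*

*Proof* (a) Take $P=h$. The level sets are bounded. All Clarke Jacobians have positive definite symmetric part, and so do their inverses and the convex combinations of these.

(b) Here $G=I$, and the premise of (11) reads $d-\xi=-Df\,\xi$. Thus $\langle\xi,d-\xi\rangle<0$ unless $\xi=0$, in which case $d=0$. This proves (11). Applied to $\xi=Vd$, it also proves nonsingularity. Since $h(y)\in(f+Q)(P(y))$, strong monotonicity bounds $P(y)$ on each level set. Then $y=h(y)+P(y)-f(P(y))$ is bounded too.

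(c) Here $G=I-Df$, and the premise of (11) reads $\xi=d$. Thus $\langle\xi,Gd-\xi\rangle=-\langle d,Df\,d\rangle<0$ for $d\ne0$, which again gives (11) and nonsingularity. With $p=x-h(x)$ we have $h(x)+f(p)-f(x)\in(f+Q)(p)$. The left-hand side is bounded on each level set, so $p$ and $x$ are bounded. □

*Remark 2* If $f$ is merely monotone and (12) is solvable, case (b) applies to each proximal subproblem $0\in f(x)+x-a+Q(x)$. Solving these to summable residual tolerances and updating $a\leftarrow P(y)$ gives convergence to a solution (Rockafellar 1976).

We turn to Kojima functions. For the complementarity problem $0\le a(x)\perp b(x)\ge0$ with $C^1$ data, Bütikofer (2008) uses

$$F(x,y)=\big(a(x)-y^+,\ -b(x)-y^-\big).\tag{13}$$

This has the form (1) with $P(y)=y^+$. Every directional derivative $F'((x,y);d)$ equals $Ad$ for some $A\in\mathcal A(x,y)$. Exact solutions of his Newton equation are therefore among our directions.

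Next let $K$ be a product of copies of $\mathbb R$, of $\mathbb R_+$ and of positive semidefinite cones, with polar $K^\circ$ and projection $P$. For the problem of minimizing $f_0(x)$ subject to $c(x)\in K^\circ$, with $C^2$ data, the function of Kojima (1980) takes the form

$$F(x,y)=\big(\nabla f_0(x)+Dc(x)^TP(y),\ c(x)-y+P(y)\big).\tag{14}$$

No convexity is assumed.

**Corollary 2** (Kojima functions) *Let $F$ be* (14), *or let $F$ be* (13) *with $\langle Da(x)u,Db(x)u\rangle\ge0$ for all $x,u$. Then (CH) holds wherever all matrices in $\mathcal A(x,y)$ are nonsingular. Under (SL), the algorithm cannot converge to such a point unless it is a zero of $F$.*

*Proof* For (13) and $d=(u,v)$, the premise of (11) gives $\xi=Da\,u$ and $v-\xi=-Db\,u$. So Lemma 4 applies.

For (14), fix $(x,y)$. There is an orthogonal decomposition $Y_0\oplus Y_1$ of the $y$-space such that every $V\in\partial P(y)$ has the form $V_0\oplus W$. Here $V_0$ is fixed and symmetric, and the set of blocks $W$ is convex and contains $0$ and $I$. For $\mathbb R$ and $\mathbb R_+$ this is immediate. For a semidefinite cone, $Y_1$ is the block belonging to the zero eigenvalues; see Sun (2006, Sect. 2). Thus $\mathcal A(x,y)$ consists of matrices $A_W=A_0+HWG$ with $G(u,v)=v_1$, the $Y_1$-component of $v$.

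Since $A_0$ is nonsingular, each $\xi_1\in Y_1$ determines a unique $d=(u,v)$ with $A_0d+H\xi_1=0$. Define the linear map $S$ by $v_1-\xi_1=-S\xi_1$. With $\xi=V_0v_0+\xi_1$, the equations read

$$\nabla^2L\,u+Dc^T\xi=0,\qquad Dc\,u=v-\xi,$$

where $\nabla^2L$ is the Hessian of the Lagrangian.

For two such solutions, $\langle\xi,v'-\xi'\rangle=-\langle\nabla^2L\,u,u'\rangle$ is a symmetric expression. So is its $Y_0$-part $\langle V_0v_0,(I-V_0)v_0'\rangle$. Hence $S$ is symmetric.

Nonsingularity of $A_{tI}$ implies nonsingularity of $(1-t)I+tS$ for all $t\in[0,1]$. Therefore $S$ is positive definite, which gives (11). The last assertion follows from Theorem 1. □

The slack cannot be dropped, even for a strictly convex quadratic program in one variable.

**Proposition 3** (Failure without sufficient slack) *Let $\gamma,\sigma\in(0,1)$ and $M\in\mathbb N_0$, and use the Euclidean norm. There are $\beta,q\in(0,1)$ and a starting point for* (13) *with $a(x)=x$ and $b(x)=\beta x+1$ such that the algorithm takes the steps $t_k=q^{k+1}$ as long as $0\le\delta_k\le q^k$. If this inequality holds for all $k$, the directions are bounded and the iterates converge to a point that is not a zero.*

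*Proof* Let $q\le(1-\sigma)/2$ be a positive integer power of $\sigma$, and put

$$t_k=q^{k+1},\qquad \omega_k=\prod_{j\ge k}(1-t_j)^{-1},\qquad \bar z=(-2,0),\qquad z^\circ=(-1/\beta,-1/\beta).$$

We show that the iterates are $z_k=z^\circ+\omega_k(\bar z-z^\circ)$.

These points have $y>0$. On that half-plane $F$ agrees with an affine map that vanishes at $z^\circ$. Hence $d_k=z^\circ-z_k$ and $F(z_k)=\omega_k\bar F$, where

$$\bar F=F(\bar z)=(-2,\,2\beta-1).$$

The ray $z_k+td_k$ meets $y=0$ at $t=s_k:=1-1/\omega_k$, and

$$t_k<s_k\le\sum_{j\ge k}t_j\le\frac{2t_k}{1+\sigma}.$$

So the step $t_k$ reduces the residual by the factor $1-t_k$, passes (3) and leads to $z_{k+1}$.

Every larger trial step satisfies $t\ge t_k/\sigma$, and so $t-s_k\ge t(1-\sigma)/(1+\sigma)$. For such $t$,

$$F(z_k+td_k)=(1-t)\omega_k\bar F+\frac{\omega_k}{\beta}(t-s_k)(-1,1).$$

Take the inner product with $\bar F$. Since $\langle\bar F,(-1,1)\rangle\ge1$ and $\|\bar F\|^2\le5$,

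$$\frac{\|F(z_k+td_k)\|}{\Theta_k}\ge1+t\Big(\frac{1-\sigma}{5\beta(1+\sigma)}-1\Big).\tag{15}$$

On the other hand, $R_k/\Theta_k\le\omega_{\max\{k-M,0\}}$ and $\delta_k\le t_k/q$. Hence $(1+\delta_k)R_k/\Theta_k\le1+Ct_k$, with $C$ depending only on $q$ and $M$. For small $\beta$, (15) shows that all larger trial steps are rejected. Finally $z_k\to\bar z$ and $\bar F\ne0$. □

For $\delta_k=0$ this sequence is also generated by the algorithm of Bütikofer (2008), with the paths $p_k(\tau)=z_k+\tau d_k$, $0\le\tau\le1$. His Step 4 selects the same point, because all rejected points have larger residual. Thus his condition (8) cannot be omitted as announced and conjectured.

The example satisfies the assumptions of Theorem 2. The determinants of its generalized Jacobians lie in $[-1,-\beta]$, Corollary 2 gives (CH), and the level sets are bounded. With a constant slack $\delta$ it needs at least a constant multiple of $\log(1/\delta)$ damped steps. So the bound in Theorem 2(ii) must grow at least logarithmically.

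## 4 Summary and conclusions

For equations of the form (1), an Armijo test with polynomially decaying slack prevents convergence to non-solutions that satisfy (CH). With (CH) on a bounded level set, this gives global and superlinear convergence. The method is deterministic, accepts any element of the generalized Jacobian, and never has to locate a kink.

Earlier searches on the nonsmooth residual need additional assumptions or a richer model. Pang (1990), Han et al. (1992) and Bütikofer (2008) impose differentiability at the limit or conditions on the approximation along convergent sequences. Bütikofer and Klatte (2010) refine the latter analysis and apply it to $C^{1,1}$ programs. Ralph (1994) uses uniform first-order approximations, which for complementarity problems leads to piecewise linear subproblems. Pang (1991) and Hans and Raasch (2015) modify the index sets in the Newton subproblem.

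Other globalizations use a different source of descent:

- a smooth merit function or an underlying objective (De Luca et al. 1996; Wachsmuth 2025; Zeng et al. 2026);
- a hyperplane projection (Solodov and Svaiter 1999; Xiao et al. 2018);
- a contraction property (Alphonse et al. 2024).

Corollary 1 shows that none of these is needed for convergence in the strongly monotone cases it covers. Some damping is needed, since full steps can cycle on regular linear complementarity problems (Ben Gharbia and Gilbert 2012).

The test itself is not new. Summable slacks were used for smooth equations by Li and Fukushima (2000) and Birgin et al. (2003). Gfrerer et al. (2020, 2021) use a related nonmonotone residual search as a heuristic for their semismooth\* Newton method, which is a different iteration from ours. Stratifications are an established tool for subgradient methods (Davis et al. 2020; Bolte and Pauwels 2021), and Lai and Song (2025) use Lipschitz stratifications to follow subgradient sequences near strata. Our contribution is the polylogarithmic count in Proposition 2, based on the alternative in Lemma 2, and the convergence theorems that follow from it.

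The results have limits. The proof is finite-dimensional and uses exact Newton directions, so it does not cover the least-squares directions that Bütikofer allows when the Newton equation is unsolvable. The constants depend on the stratification and are not explicit. We do not know whether the exponent $m$ can be lowered, or whether strong regularity can replace (CH) for general nonmonotone equations.
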